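# Sharp Lower Bounds along Subsequences for Exponential Type Neural Network Operators with Non-constant First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential type neural network operators approximate log-Lipschitz functions with order $1/n$. We determine for how many indices $n\le X$ a non-constant continuous function can be approximated faster. Besides the usual symmetry and concavity, we assume that the sigmoidal function satisfies $\sigma''(x)=O(|x|^{-7})$ and $A:=\max_u\sum_k\sigma'(u-k)>1$. This includes the hyperbolic tangent and the logistic function. The order $o(1/n)$ is possible for only $o(\log X)$ indices. The order $n^{-1}(\log n)^{-\gamma}$, $\gamma\ge 1/2$, is possible for at most $(1+o(1))\sqrt{2\log X/\log A}$ indices, and the order $n^{-s}$, $1<s<2$, for at most $\log\log X/\log\frac1{2-s}+O(1)$. Monotone singular functions show that these bounds are best possible. Along a lacunary sequence $(n_j)$, the order $o(1/n_j)$ is attainable exactly when $A^jn_{j-1}/n_j\to0$, and the best order is then $A^j(n_{j-1}/n_j^2+1/n_{j+1})$. The same results hold for the quasi-interpolation operators and in several variables.

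## 1 Introduction

Exponential sampling recovers a function on $\mathbb R^+$ from its values on a geometric progression. Butzer and Jansche [7] based its theory on the Mellin transform, and Bardaro, Faina and Mantellini [5] extended it to general kernels. Bajpeyi and Sathish Kumar [4] built the kernel from a sigmoidal function $\sigma$ and obtained the exponential type neural network operators $E_n$. They proved the order $n^{-\lambda}$ for log-Hölder functions of order $0<\lambda\le1$, and gave further estimates for the hyperbolic tangent. None of these estimates is better than $1/n$.

For the hyperbolic tangent, more smoothness does not help. A single interior point with a finite non-zero derivative forces an error of at least $c/n$ for all large $n$ (Remark 1). We show that singular functions can do better for some indices, and we find how much better and how often.

For $0<a<b$ and $f\in C[a,b]$, write
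$$e_n(f)=\|E_nf-f\|_\infty,\qquad \operatorname{Lip}f=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|\log x-\log y|}\in[0,\infty].$$
Under conditions (1)–(4) of Section 2, the following bounds hold for every non-constant $f$, and none can be improved (Theorem 5).

| Size of $e_n(f)$ | Upper bound for the number of such $n\le X$ |
|---|---|
| $o(1/n)$ | $o(\log X)$ |
| $O(n^{-1}(\log n)^{-\gamma})$, $0<\gamma<1/2$ | $o((\log X)^{1-\gamma})$ |
| $O(n^{-1}(\log n)^{-\gamma})$, $\gamma\ge1/2$ | $(1+o(1))\sqrt{2\log X/\log A}$ |
| $O(n^{-s})$, $1<s<2$ | $\log\log X/\log\frac1{2-s}+O(1)$ |
| $O(n^{-2})$ | $O(1)$ |

We do not treat the slowly decaying sigmoidal functions that [4] also admits.

We call $(n_j)$ *lacunary* if $\liminf n_{j+1}/n_j>1$. For $S\subset\mathbb N$ we put $S(X)=\#(S\cap[1,X])$. The distance from $u$ to the nearest integer is $\langle u\rangle$, and $\operatorname{osc}$ means supremum minus infimum. Positive constants $C,c$ depend only on $\sigma$, unless a subscript indicates otherwise. The constant in $O_g(\cdot)$ may depend on the function and on the compact set in question.

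## 2 Auxiliary results

Let $\sigma$ be non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$, and with $\sigma(2)>\sigma(0)$. We assume:

1. $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $\mathbb R^+$.
2. $\sigma''(x)=O(|x|^{-7})$ as $|x|\to\infty$.
3. $\sigma-\frac12$ is odd.
4. $A:=\max_u\sum_{k\in\mathbb Z}\sigma'(u-k)>1$.

Conditions (1) and (3) are those of [4], and (2) strengthens its decay condition. Condition (4) cannot be dropped (Section 6).

The density function is $\chi_\sigma(x)=\frac12[\sigma(\log x+1)-\sigma(\log x-1)]$. We work in the variable $t=\log x$ and put $\phi(u)=\chi_\sigma(e^u)$. This function is even, non-negative and non-increasing on $[0,\infty)$. Moreover $\phi(1)>0$, $\phi(u)=O(|u|^{-6})$, and $\sum_k\phi(u-k)=1$ by [4, Lemma 1].

The first algebraic moment
$$m(u)=\sum_k(k-u)\phi(u-k)$$
is odd and $1$-periodic. Differentiating $u+m(u)=\sum_kk\phi(u-k)$ and shifting the index gives
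$$1+m'(u)=\sum_k\sigma'(u-k).$$
Hence $m\in C^2$, and (4) says exactly that $m$ is not constant. Its least period is $1/q$ for some $q\in\mathbb N$. Define
$$T_ng(t)=\sum_kg(k/n)\phi(nt-k),\qquad h_n(t)=t+\frac{m(nt)}n .$$
Then $0\le h_n'\le A$, $|h_n''|\le Cn$, $h_n(k/n)=k/n$ and $h_n(t+1/n)=h_n(t)+1/n$.

**Lemma 1.** (i) *For every real $\tau$,*
$$\operatorname{osc}\big(m(\cdot+\tau)-m\big)\ge c\langle q\tau\rangle,\qquad \|m(\cdot+\tau)-m\|_\infty\le C\langle q\tau\rangle .$$
(ii) *For bounded $G\in C^2(\mathbb R)$,*
$$\|T_n(G\circ h_n)-G\circ h_n\|_\infty\le Cn^{-2}\|G''\|_\infty .$$

*Proof.* (i) The function $\tau\mapsto\|m(\cdot+\tau)-m\|_\infty$ is continuous and $1/q$-periodic. It vanishes only on $q^{-1}\mathbb Z$, and it is asymptotic to $|\tau|\|m'\|_\infty$ at $0$. So it is comparable to $\langle q\tau\rangle$. Since $m(\cdot+\tau)-m$ has mean zero, its oscillation is at least its norm.

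(ii) As $h_n$ fixes the nodes, $T_n(G\circ h_n)=T_nG$. By Taylor's formula, both $T_nG(t)$ and $G(h_n(t))$ lie within $Cn^{-2}\|G''\|_\infty$ of $G(t)+G'(t)m(nt)/n$. ∎

For the rest of this section, $g$ is bounded and continuous on $\mathbb R$, $U$ is an open interval, and $e_n\ge0$ are numbers such that
$$\sup_I|T_ng-g|\le e_n+O_g(n^{-2})\quad\text{for every compact }I\subset U. \tag{2.1}$$
We use the difference quotients $s_n(t)=n\big(g(t+1/n)-g(t)\big)$.

**Lemma 2.** *For each compact interval $I\subset U$ there is $B>0$ such that, with $\eta_n=ne_n+B/n$,*
$$\big|g(y)-g(t)-s_n(t)\big(h_n(y)-h_n(t)\big)\big|\le C\frac{\eta_n}n(1+n|y-t|)^2, \tag{2.2}$$
$$|s_n(y)-s_n(t)|\le C\eta_n(1+n|y-t|) \tag{2.3}$$
*for all $t,y\in I$ and all large $n$.*

*Proof.* Let $O^*$ denote a term bounded by $Ce_n+O_g(n^{-2})$ on each compact subset of $U$. Put
$$c_k=g(k/n),\qquad \Delta^2c_k=c_{k+1}-2c_k+c_{k-1},$$
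$$R_k=(T_ng-g)(k/n)=\sum_{l\ge1}\phi(l)(c_{k+l}-2c_k+c_{k-l}).$$
Then $R$ is the convolution of $\Delta^2c$ with the Fourier coefficients of
$$P(\xi)=\sum_{l\ge1}\phi(l)\frac{1-\cos l\xi}{1-\cos\xi}=\sum_{l\ge1}\phi(l)\sum_{|k|<l}(l-|k|)e^{ik\xi}.$$
We have $P\ge\phi(1)>0$. Since $\sum l^4\phi(l)<\infty$, the Fourier series of $P,P',P''$ converge absolutely.

Wiener's lemma [13] states that the reciprocal of a non-vanishing function with an absolutely convergent Fourier series has such a series too. This therefore holds for $1/P$ and for $(1/P)''=2P'^2/P^3-P''/P^2$. So $\Delta^2c=\omega*R$ with $\sum(1+k^2)|\omega_k|<\infty$. From (2.1) and $|R_k|\le2\|g\|_\infty$ we obtain $\Delta^2c_k=O^*$, as a function of the node $k/n$.

Let $G(t)=\sum_kc_kM_4(nt-k)$, where $M_4$ is the centred cubic B-spline. Then $G(k/n)=c_k+\Delta^2c_k/6$, and $n^{-2}G''$ is the piecewise linear interpolant of $\Delta^2c_k$. In particular, $n^{-2}G''=O^*$, and $|G''|\le4n^2\|g\|_\infty$ everywhere. For fixed $\delta>0$,
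$$\sum_{|k-nt|>\delta n}\big(1+|k-nt|^2\big)\phi(nt-k)\le C_\delta n^{-3}.$$
Taylor's formula now gives
$$g=T_ng+O^*=T_nG+O^*=G+G'\,\frac{m(n\,\cdot)}n+O^* .$$
Expanding $G$ and $G'$ at $t$ yields (2.2) and (2.3) with $G'$ in place of $s_n$, on an interval slightly larger than $I$. The choice $y=t+1/n$ shows that $|s_n-G'|\le C\eta_n$ on $I$, and the lemma follows. ∎

**Remark 1.** Suppose that $g$ has a finite derivative at $t\in U$. Put $y=t+u/n$, $0\le u\le1$, in (2.2) and let $n\to\infty$. This gives
$$|g'(t)|\le C\liminf_n ne_n .$$
Thus a monotone $g$ with $\liminf ne_n=0$ is singular on $U$.

The next lemma compares two indices. When they are far apart, the slope grows by almost the factor $A$ from one scale to the next.

**Lemma 3.** *There is $K_0=K_0(\sigma)$ with the following property. In the setting of Lemma 2, let $n<N$ be large and let $[t,t+3/n]\subset I$. Put $\rho=N/n$ and $L=|s_n(t)|$, and let $\eta\ge\max(\eta_n,\eta_N)$.*

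(a) *If $\rho\le2q$, then*
$$L\big(\rho-1+\langle q(N-n)t\rangle\big)\le C\eta .$$
(b) *If $\rho>2q$ and $L\ge K_0\eta$, then $\min(\eta_n,\eta_N)\ge cL/\rho$, and some $t'\in[t,t+2/n]$ satisfies*
$$|s_N(t')|\ge AL\big(1-C\sqrt{\eta/L}\big).$$

*Proof.* All implied constants depend only on $\sigma$. For $y\in[t,t+1/n]$ and $0<\tau\le1$, (2.2) gives
$$D_\tau(y):=\frac{g(y+\tau/n)-g(y)}{\tau/n}=s_n(t)\Big(1+\frac{m(ny+\tau)-m(ny)}\tau\Big)+O\Big(\frac{\eta_n}\tau\Big). \tag{2.4}$$
If $\tau=l/\rho$ with $l\in\mathbb N$, then $D_\tau(y)$ is the mean of the numbers $s_N(y+i/N)$, $0\le i<l$. By (2.3), it equals $s_N(t)+O(\rho\eta_N)$. Taking the oscillation in $y$ and using Lemma 1(i), we get
$$L\langle q\tau\rangle\le C(\eta_n+\tau\rho\eta_N),\qquad \tau=l/\rho\le1. \tag{2.5}$$

(a) For $l=1$, (2.5) gives $L\langle q/\rho\rangle\le C\eta$. Then (2.4) and Lemma 1(i) give $s_N(t)=s_n(t)+O(\eta)$. Subtracting the instances of (2.2) for $n$ and $N$, we find
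$$L\operatorname*{osc}_{t\le y\le t+1/n}\big(m(ny)-\rho^{-1}m(Ny)\big)\le C\eta .$$
The oscillation is at least $(1-1/\rho)\operatorname{osc}m$, so $L(\rho-1)\le C\eta$. On the same interval,
$$\rho^{-1}m(Ny)=m\big(ny+(N-n)t\big)+O(\rho-1).$$
Lemma 1(i) therefore gives $L\langle q(N-n)t\rangle\le C\eta$.

(b) Put $\delta=\sqrt{\eta/L}\le K_0^{-1/2}$. Now $\langle q/\rho\rangle=q/\rho$, so (2.5) with $l=1$ gives $1/\rho\le C\delta^2$. For large $K_0$, each of the intervals $[\frac1{4q},\frac1{2q}]$ and $[\delta,2\delta]$ thus contains a number $\tau=l/\rho\le 1$.

With $\tau$ in the first interval, (2.5) gives $L\le C\eta_n+C\rho\eta_N$. Hence $\eta_N\ge cL/\rho$ if $K_0$ is large.

With $\tau$ in the second interval, choose $y$ so that $1+m'(ny)=A$. By (2.4), $|D_\tau(y)|\ge L(A-C\delta)$. So one of the points $t'=y+i/N$ satisfies
$$|s_N(t')|\ge L(A-C\delta)\ge L .$$

Finally, let $\Gamma$ be the uniform distance between $g$ and its chord on $[t',t'+1/N]$. The chord has slope $s_N(t')$, so (2.2) for $N$ gives $N\Gamma\ge\frac12L\operatorname{osc}m-C\eta$. On the other hand, (2.2) for $n$ and $|h_n''|\le Cn$ give $N\Gamma\le C\rho\eta_n+CL/\rho$. For large $K_0$, these two inequalities imply $\eta_n\ge cL/\rho$. ∎

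**Lemma 4.** *Let $W$ be a bounded interval, and let $0=d_0<d_1<\dots<d_J$, $J\ge1$, have gaps at least $1/|W|$. For $0<\delta\le1/8$, the set*
$$Z=\{t\in W:\ \langle d_lt\rangle\le\delta\ \text{for all }l\}$$
*has measure at most $8\pi^2\delta|W|/J$.*

*Proof.* Let $k=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$. The $kJ$ numbers $\lambda=pd_J+d_l$, with $0\le p<k$ and $1\le l\le J$, have gaps at least $1/|W|$. On $Z$ they satisfy $\langle\lambda t\rangle\le1/8$, so $|\sum_\lambda e^{2\pi i\lambda t}|^2\ge(kJ)^2/2$ there.

Integrate this square against $(\sin\pi v/\pi v)^2$, where $v=(t-t_0)/|W|$ and $t_0$ is the midpoint of $W$. The cross terms vanish by the gap condition, so the integral is $kJ|W|$. The weight is at least $4/\pi^2$ on $W$. Hence $|Z|\le\pi^2|W|/(2kJ)$. ∎

We divide an infinite set $S\subset\mathbb N$ into blocks by
$$\nu_1=\min S,\qquad S_j=S\cap[\nu_j,2q\nu_j],\qquad \nu_{j+1}=\min\{n\in S:n>2q\nu_j\}.$$

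**Lemma 5.** *There is $K=K(\sigma)$ with the following property. Suppose that the Lipschitz constant of $g$ on $U$, finite or not, exceeds $K\limsup_{n\in S}ne_n$. Then it is infinite. Moreover, there are positive numbers $B,c_0,\Lambda_j$, depending on $g$ and $S$, such that, with $\eta_n=ne_n+B/n$ and for all large $j$:*

(i) $c_0A^j\le\Lambda_j\le2\|g\|_\infty\nu_j$;

(ii) $\min(\eta_{\nu_j},\eta_{\nu_{j+1}})\ge c\Lambda_j\nu_j/\nu_{j+1}$;

(iii) $\max S_j=(1+o(1))\nu_j$;

(iv) $\#S_j-1=o\big(\log\Lambda_j\cdot\max_{n\in S_j}\eta_n\big)$.

*Proof.* Choose $K\ge K_0$ with $A(1-CK^{-1/2})>1$, where $C$ comes from Lemma 3(b). For given $\eta$, call $[u,v]$ *steep* if $|g(v)-g(u)|>K\eta(v-u)$. By hypothesis, we can fix $\eta>\limsup_Sne_n$ for which a steep interval $W_0\subset U$ exists. Take compact intervals $W_0\subset I_0\subset I\subset U$, each in the interior of the next. Let $B$ correspond to $I$ in Lemma 2, and put $\Lambda_j=\max_{I_0}|s_{\nu_j}|$. For large $n\in S$ we have $\eta_n\le\eta$.

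*Growth of the slope.* Let $W\subset W_0$ be steep, and let $V\subset I_0$ be a neighbourhood of $W$. We claim that there are points $t_j\in V$ with
$$\liminf_j A^{-j}|s_{\nu_j}(t_j)|>0. \tag{2.6}$$
The mean of $s_n$ over $W$ tends to the slope of the chord of $g$ over $W$. So for a large $j_0$ there is $t_{j_0}\in W$ with $|s_{\nu_{j_0}}(t_{j_0})|\ge K\eta$. Repeated use of Lemma 3(b) gives points $t_{j+1}\in[t_j,t_j+2/\nu_j]$ such that $L_j=|s_{\nu_j}(t_j)|$ satisfies
$$L_{j+1}\ge AL_j\big(1-C\sqrt{\eta/L_j}\big).$$
The total displacement is at most $4/\nu_{j_0}$, so the points stay in $V$. By the choice of $K$, the numbers $L_j$ grow at least geometrically. Hence $\prod_j(1-C\sqrt{\eta/L_j})>0$, which proves (2.6).

This gives (i), the upper bound being obvious. Taking $V$ compact in the interior of $I_0$ shows that $g$ is not Lipschitz on $I_0$. Statements (ii) and (iii) follow from Lemma 3 at a point where $|s_{\nu_j}|=\Lambda_j$.

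*Gaps inside a block.* Fix $\ell\in\mathbb N$ and cut $W_0$ at the points of $(q\ell)^{-1}\mathbb Z$. One piece is steep, and it remains steep after a slight shrinking. So (2.6) holds with $\inf_j\langle q\ell t_j\rangle>0$. If two elements of $S_j$ differ by $\ell$, then Lemma 3(a) and the triangle inequality give
$$|s_{\nu_j}(t_j)|\,\langle q\ell t_j\rangle\le C\eta .$$
This is impossible for large $j$. Hence the least gap inside $S_j$ tends to infinity.

*Size of a block.* Given a large $M$, choose an interval $W\subset I_0$ over which the chord of $g$ has slope greater than $M$ in modulus. Suppose that $J=\#S_j-1\ge1$, and put $\bar\eta=\max_{S_j}\eta_n$. By Lemma 3(a), the inequality $|s_{\nu_j}(t)|>z$ implies
$$\langle q(N-\nu_j)t\rangle\le C\bar\eta/z\qquad(N\in S_j).$$
For large $j$, Lemma 4 applies to the numbers $q(N-\nu_j)$ whenever $z\ge z_0:=1+8C\eta$. It gives
$$|\{t\in W:|s_{\nu_j}(t)|>z\}|\le\frac{C\bar\eta|W|}{Jz}.$$
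Integrating over $z\le\Lambda_j$, we obtain for large $j$
$$M\le\frac1{|W|}\int_W|s_{\nu_j}|\le z_0+\frac{C\bar\eta}J\log\Lambda_j .$$
Since $M$ is arbitrary and $z_0$ does not depend on it, (iv) follows. ∎

## 3 Neural Network Operators

Sampling operators activated by the logistic function and the hyperbolic tangent were studied by Chen and Cao [9] and Anastassiou [3]. Costarelli and Spigler [10] treated general sigmoidal functions. Their operators correspond to those below under $t=\log x$, so our theorems apply to them as well. Shape properties and iterates of such operators are studied by Acu and Raşa [2].

The closest earlier work concerns saturation and inverse theorems. Costarelli and Vinti [11] and Boccali and Vinti [6] obtained saturation results for max-product operators. Cantarini, Costarelli and Vinti [8] proved a Lipschitz inverse theorem for sampling Kantorovich series. Acar and Draganov [1] proved a two-term strong converse inequality for generalized sampling series with constant discrete moments, a case that (4) excludes. We know of no earlier result for these operators that counts the indices at which the saturation order can be exceeded.

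Two classical ideas enter our proofs. Lemma 4 uses the Fejér kernel argument familiar from Ingham's inequalities [12]. The construction in Theorem 3 is a version, by composition, of a Riesz product [13].

Put $\alpha=\log a$ and $\beta=\log b$. For $n\ge1/(\beta-\alpha)$ and $x\in[a,b]$, define
$$E_nf(x)=\frac{\sum_{k=\lceil n\alpha\rceil}^{\lfloor n\beta\rfloor}f(e^{k/n})\chi_\sigma(e^{-k}x^n)}{\sum_{k=\lceil n\alpha\rceil}^{\lfloor n\beta\rfloor}\chi_\sigma(e^{-k}x^n)} .$$
The limits printed in [4] are $\lceil na\rceil$ and $\lfloor nb\rfloor$, which place the nodes in $[e^a,e^b]$. We have corrected them so that the nodes lie in the domain of $f$. The denominator $D_n(x)$ lies between $\phi(1)$ and $1$.

Let $g(t)=f(e^t)$, extended to $\mathbb R$ by its endpoint values. For $x=e^t\in[a,b]$,
$$T_ng(t)-g(t)=D_n(x)\big(E_nf(x)-f(x)\big)+\sum_{k/n\notin[\alpha,\beta]}\big(g(k/n)-g(t)\big)\phi(nt-k).$$
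Hence (2.1) holds with $U=(\alpha,\beta)$ and $e_n=e_n(f)$. If $f$ is constant near each endpoint, the non-zero terms of the last sum have $|k/n-t|$ bounded below. In that case,
$$e_n(f)\le C\|T_ng-g\|_\infty+O_g(n^{-2}). \tag{3.1}$$

Conditions (1)–(4) are assumed in all the theorems, and $K$ is the constant of Lemma 5.

### 3.1 Lower Estimates

**Theorem 1.** *Let $\varepsilon:[1,\infty)\to(0,\infty)$ be non-increasing. Let $f\in C[a,b]$ satisfy $\operatorname{Lip}f>K\lim_{u\to\infty}\varepsilon(u)$. For every $\theta>0$ there is $C_*=C_*(\sigma,f,\varepsilon,\theta)$ such that, for all $X\ge1$,*
$$\#\Big\{n\le X:\ e_n(f)\le\frac{\varepsilon(n)}n\Big\}\le\sqrt{\frac{2\log X}{\log A}}+\theta\int_1^X\frac{\varepsilon(u)}u\,du+C_* .$$
*In particular, this holds if $f$ is non-constant and $\varepsilon(u)\to0$, or if $\operatorname{Lip}f=\infty$.*

*Proof.* Let $S$ be the set of all $n$ with $ne_n(f)\le\varepsilon(n)$. We may assume that $S$ is infinite. By Lemma 5(i), (ii) and the boundedness of $\eta_n$ on $S$,
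$$\log(\nu_{j+1}/\nu_j)\ge\log\Lambda_j-O(1)\ge j\log A-O(1).$$
Thus $\log\nu_j\ge\frac12j^2\log A-O(j)$. The number of blocks meeting $[1,X]$ is therefore at most $\sqrt{2\log X/\log A}+O(1)$.

It remains to count the other elements of these blocks. Put $y_j=\log\nu_j$ and $w_j=\min(y_j,y_{j+1}-y_j)$. For large $j$ we have $\log\Lambda_j\le2w_j$, so Lemma 5(iv) gives
$$\#S_j-1\le\frac\theta2\,w_j\Big(\varepsilon(\nu_j)+\frac B{\nu_j}\Big).$$
The series $\sum w_j/\nu_j$ converges. The intervals $[y_j/2,(y_j+w_j)/2]$ do not overlap, and the $j$-th lies in $[0,y_j]$. Since $\varepsilon$ is non-increasing,
$$\sum_{\nu_j\le X}\frac{w_j}2\,\varepsilon(\nu_j)\le\int_0^{\log X}\varepsilon(e^y)\,dy .$$
This proves the theorem. ∎

Consequently, logarithmically many indices suffice for a saturation theorem, however they are placed.

**Corollary 1.** *If $\limsup_XS(X)/\log X>0$, then every $f\in C[a,b]$ satisfies*
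$$K^{-1}\operatorname{Lip}f\le\limsup_{n\in S}ne_n(f)\le C\operatorname{Lip}f .$$

*Proof.* If the first inequality failed, Theorem 1 with a suitable constant $\varepsilon$ would give $S(X)=o(\log X)$. The second follows from $D_n\ge\phi(1)$ and $\sup_u\sum_k|k-u|\phi(u-k)<\infty$. ∎

For a sequence of integers $n_1<n_2<\cdots$, put
$$r_j=A^j\Big(\frac{n_{j-1}}{n_j^2}+\frac1{n_{j+1}}\Big),\qquad j\ge2 .$$

**Theorem 2.** *Let $f\in C[a,b]$ satisfy $\operatorname{Lip}f>K\limsup_jn_je_{n_j}(f)$. Suppose that $(n_j)$ is lacunary, or that $e_{n_j}(f)=O(1/(n_j\log n_j))$. Then*
$$\liminf_j\,e_{n_j}(f)/r_j>0 .$$

*Proof.* Apply Lemma 5 to $S=\{n_j\}$. All but finitely many blocks are singletons. This follows from (iii) in the first case, and from (i) and (iv) in the second. Hence $\nu_j=n_{j+p}$ for a fixed $p$ and all large $j$.

By (i) and (ii), applied to the two neighbours of $n_j$, there is $c_1>0$ such that
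$$e_{n_j}(f)+Bn_j^{-2}\ge c_1r_j$$
for large $j$. Since $n_j^2r_j\ge A^j\to\infty$, the term $Bn_j^{-2}$ can be absorbed. ∎

### 3.2 Sharpness of the Estimates

Fix $0<\delta<(\beta-\alpha)/4$. Let $F\in C^2(\mathbb R)$ be non-decreasing, equal to $0$ on $(-\infty,\alpha+2\delta]$ and to $1$ on $[\beta-2\delta,\infty)$. Both constructions compose $F$ with non-decreasing maps whose total displacement is at most $\delta$. The resulting $g$ is non-constant and is constant near each endpoint, so (3.1) applies to $f=g\circ\log$.

**Theorem 3.** *If $A^jn_{j-1}/n_j$ is bounded, there is a non-decreasing $f\in C[a,b]$ with $\operatorname{Lip}f=\infty$ and $e_{n_j}(f)\asymp r_j$ as $j\to\infty$.*

*Proof.* Take $p$ so large that $n_j\ge2An_{j-1}$ for $j>p$ and $\|m\|_\infty\sum_{j>p}1/n_j\le\delta$. Put
$$g_p=F,\qquad g_j=g_{j-1}\circ h_{n_j}\quad(j>p).$$
The chain rule gives
$$\|g_j'\|_\infty\le\|F'\|_\infty A^{j-p},\qquad \|g_j''\|_\infty\le A^2\|g_{j-1}''\|_\infty+Cn_j\|g_{j-1}'\|_\infty .$$
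By induction, $\|g_j''\|_\infty\le C_FA^{j-p}n_j$, with $C_F$ independent of $p$. Also $\|g_j-g_{j-1}\|_\infty\le C_FA^{j-p}/n_j$. Thus $g_j$ converges uniformly to a non-decreasing $g$, and
$$\|g-g_j\|_\infty\le C_FA^{j-p}/n_{j+1}.$$
Lemma 1(ii) now gives
$$\|T_{n_j}g-g\|_\infty\le Cn_j^{-2}\|g_{j-1}''\|_\infty+2\|g-g_j\|_\infty\le C_FA^{-p}r_j .$$
By (3.1), $e_{n_j}(f)\le C_FA^{-p}r_j$ for large $j$.

The sequence $n_jr_j$ is bounded, and $\operatorname{Lip}f\ge1/(\beta-\alpha)$. So for large $p$ we have $\operatorname{Lip}f>K\limsup_jn_je_{n_j}(f)$. Lemma 5 then gives $\operatorname{Lip}f=\infty$, and Theorem 2 gives the matching lower bound. ∎

The second construction makes the error small on a whole arithmetic progression of indices.

**Theorem 4.** *Let $\varepsilon:[1,\infty)\to(0,\infty)$ be non-increasing. Let $X_i\to\infty$ and $J_i\ge1$ be integers with $J_i=o(\varepsilon(X_i)\log X_i)$. Then there are a non-constant, non-decreasing $f\in C[a,b]$ and a set $S\subset\mathbb N$ such that $ne_n(f)=o(\varepsilon(n))$ along $S$, and*
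$$\#\big(S\cap[X_i/2,X_i]\big)>J_i\quad\text{for infinitely many }i .$$

*Proof.* We first describe one step. Let $G\in C^2(\mathbb R)$ have a compactly supported derivative, and fix $\ell\in\mathbb N$. For large $i$, write
$$X=X_i,\qquad J=J_i,\qquad n=X-J\ell,\qquad w=n^{1/3}.$$
Since $J=o(\log X)$, we have $n\ge X/2$. Define
$$\kappa(t)=\frac1Y\int_0^t\frac{du}{\sqrt{\sin^2\pi\ell u+w^{-2}}},\qquad Y=\int_0^1\frac{du}{\sqrt{\sin^2\pi u+w^{-2}}}\ge\frac{\log w}\pi .$$
The map $\kappa$ is increasing and fixes $\ell^{-1}\mathbb Z$. Direct calculation gives
$$|\kappa(t)-t|\le\frac1\ell,\qquad \kappa'\le\frac wY,\qquad \kappa'(t)\langle\ell t\rangle\le\frac1Y,\qquad |\kappa''|\le\frac{\pi\ell w^2}Y .$$
Put $H=G\circ\kappa$ and $\widetilde G=H\circ h_n$. Then
$$\|\widetilde G-G\|_\infty\le C_G(1/\ell+1/n). \tag{3.2}$$

Let $N\in\{n,n+\ell,\dots,n+J\ell\}$. The periodicity of $m$ gives
$$|h_N(t)-h_n(t)|\le\frac{CJ}n\Big(\langle\ell t\rangle+\frac\ell n\Big).$$
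Every $\xi$ between $h_n(t)$ and $h_N(t)$ satisfies $\langle\ell t\rangle\le\langle\ell\xi\rangle+C\ell/n$. The mean value theorem therefore gives
$$\|H\circ h_N-\widetilde G\|_\infty\le\frac{C_GJ}{nY}\Big(1+\frac{\ell w}n\Big).$$
Apply Lemma 1(ii) to $H\circ h_N$, using $\|H''\|_\infty\le C_G\ell w^2$. For large $i$,
$$N\|T_N\widetilde G-\widetilde G\|_\infty\le C_G\Big(\frac J{\log n}+\ell n^{-1/3}\Big). \tag{3.3}$$
For fixed $G$ and $\ell$, the first term on the right dominates, so the right side is $o(\varepsilon(X_i))$.

Now let $g_0=F$, and obtain $g_k$ from $g_{k-1}$ by this step. Let $X^{(k)}$ be the value of $X$ used at stage $k$. Choose first $\ell$ and then $i$ so large that

- $1/\ell+\|m\|_\infty/n\le2^{-k}\delta$;
- the right side of (3.3) is at most $2^{-k}\varepsilon(X^{(k)})$;
- for $k\ge2$, $X^{(k)}>2X^{(k-1)}$ and the right side of (3.2) is at most $2^{-k}\varepsilon(X^{(k-1)})/X^{(k-1)}$.

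Then $g_k$ converges uniformly to a non-decreasing $g$, with $\|g-g_k\|_\infty\le2^{-k}\varepsilon(X^{(k)})/X^{(k)}$. For $N$ in the $k$-th progression,
$$N\|T_Ng-g\|_\infty\le3\cdot2^{-k}\varepsilon(N).$$
Let $S$ be the union of the progressions and apply (3.1). Its last term is negligible, because $\varepsilon(X_i)\log X_i\to\infty$. ∎

**Remark 2.** Take $J_i=1$ in Theorem 4. Whenever $\varepsilon(u)\log u\to\infty$, the order $\varepsilon(n)/n$ can hold on infinitely many pairs of indices with ratio at most $2$. The conclusion of Theorem 2 fails for such a sequence. So the order $1/(n\log n)$ in that theorem is optimal.

**Corollary 2.** *Let $n_1<n_2<\cdots$ and $x_j=A^jn_{j-1}/n_j$.*

(i) *If $(n_j)$ is lacunary, a non-constant $f\in C[a,b]$ with $e_{n_j}(f)=o(1/n_j)$ exists if and only if $x_j\to0$.*

(ii) *If $(n_j)$ is lacunary, an $f\in C[a,b]$ with $\operatorname{Lip}f=\infty$ and $e_{n_j}(f)=O(1/n_j)$ exists if and only if $(x_j)$ is bounded.*

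(iii) *For $1<s<2$, a non-constant $f\in C[a,b]$ with $e_{n_j}(f)=O(n_j^{-s})$ exists if and only if $x_j=O(n_j^{1-s})$.*

*Proof.* We have $n_jr_j=x_j+x_{j+1}/A$. Necessity follows from Theorem 2 and sufficiency from Theorem 3. ∎

**Theorem 5.** *Let $f\in C[a,b]$ be non-constant and let $S\subset\mathbb N$ be infinite.*

(i) *If $e_n(f)=o(1/n)$ along $S$, then $S(X)=o(\log X)$.*

(ii) *If $e_n(f)=O(n^{-1}(\log n)^{-\gamma})$ along $S$, with $0<\gamma<1/2$, then $S(X)=o((\log X)^{1-\gamma})$.*

(iii) *If the same estimate holds with $\gamma\ge1/2$, then $S(X)\le(1+o(1))\sqrt{2\log X/\log A}$.*

(iv) *If $e_n(f)=O(n^{-s})$ along $S$, with $1<s<2$, then $S(X)\le\log\log X/\log\frac1{2-s}+O(1)$.*

(v) *$n^2e_n(f)\to\infty$ as $n\to\infty$.*

*These bounds are sharp for monotone singular functions. In (iii) and (iv), equality holds for suitable $f$ and $S$. In (i) and (ii), for every positive $\psi$ satisfying the stated little-$o$ bound, there are $f$ and $S$ with $S(X)\ge\psi(X)$ for arbitrarily large $X$.*

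*Proof.* Part (i) follows from Corollary 1. Parts (ii) and (iii) follow from Theorem 1, with $\varepsilon(u)$ a constant multiple of $(1+\log u)^{-\gamma}$. Indeed, the integral there is $O((\log X)^{1-\gamma})$ in case (ii) and $O(\sqrt{\log X})$ in case (iii).

For (iv), write $S=\{n_j\}$. Theorem 2 gives $A^jn_{j-1}=O(n_j^{2-s})$. Hence $\log n_j\ge(\log n_{j-1})/(2-s)$ for large $j$, which proves (iv). For $s=2$, the same argument gives the impossible relation $A^jn_{j-1}=O(1)$. This proves (v).

The sharpness of (i) and (ii) follows from Theorem 4, with $X_i=i$, $J_i=\lceil\psi(i)\rceil$ and $\varepsilon(u)=(1+\log u)^{-\gamma}$, where $\gamma=0$ in case (i).

For (iii), take $n_1=2$ and $n_j=n_{j-1}\lceil j^{2\gamma}A^j\rceil$. Then $\log n_j\sim\frac12j^2\log A$ and $n_jr_j\le2j^{-2\gamma}=O((\log n_j)^{-\gamma})$. Theorem 3 provides $f$.

For (iv), take $n_1=2$ and $n_j=\lceil(A^jn_{j-1})^{1/(2-s)}\rceil$. Then $(2-s)^j\log n_j$ is bounded, and Corollary 2(iii) applies.

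All these functions are monotone, and they are singular by Remark 1. ∎

## 4 Exponential Type Quasi-Interpolation Operators

For bounded $f$ on $\mathbb R^+$, the quasi-interpolation operators of [4] are
$$Q_nf(x)=\sum_{k\in\mathbb Z}f(e^{k/n})\chi_\sigma(e^{-k}x^n).$$

**Theorem 6.** *Under conditions (1)–(4), Theorems 1–5 and Corollaries 1 and 2 hold for bounded continuous functions on $\mathbb R^+$, with $e_n(f)=\|Q_nf-f\|_\infty$.*

*Proof.* With $g(t)=f(e^t)$ we have $Q_nf(e^t)=T_ng(t)$, so (2.1) holds on $U=\mathbb R$. The lower estimates use only (2.1). Both constructions estimate $T_ng-g$ on all of $\mathbb R$. ∎

## 5 Multivariate Exponential Type Neural Network Operators

The operator of [4, Section 5] on $[a,b]^d$ is the tensor product of $d$ copies of $E_n$. Let $e_n(f)$ be its uniform error. Let $\operatorname{Lip}f$ be the largest of the log-Lipschitz constants of $f$ in the separate variables.

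**Theorem 7.** *Under conditions (1)–(4), Theorems 1–5 and Corollaries 1 and 2 hold on $[a,b]^d$, with the same $A$ and with $3K$ in place of $K$. The upper constant in Corollary 1 may depend on $d$.*

*Proof.* Functions of the first variable alone give the examples, and the upper estimate in Corollary 1 follows as before. For the lower estimates, extend $g(t_1,\dots,t_d)=f(e^{t_1},\dots,e^{t_d})$ to a bounded continuous function on $\mathbb R^d$. Write the variables as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Put $\bar\phi(y)=\prod_i\phi(y_i)$, and let $T_n'$ be the corresponding operator in $y$. As in Section 3,
$$|T_nT_n'g-g|\le e_n(f)+O_g(n^{-2}) \tag{5.1}$$
on compact subsets of $(\alpha,\beta)^d$.

Fix a smooth probability density $\zeta$ with compact support in $(\alpha,\beta)^{d-1}$. The implied constants may now depend on $\zeta$. Put
$$\tilde g(t)=\int g(t,y)\zeta(y)\,dy,\qquad z_k=\int\bar\phi(ny-k)\zeta(y)\,dy,$$
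$$u(t)=\sum_kz_k\,g(t,k/n),\qquad v(t)=\sum_kz_k\,(T_n'g)(t,k/n).$$
The weights $z_k$ are non-negative and sum to $1$. Those with $k/n$ outside a fixed neighbourhood of $\operatorname{supp}\zeta$ have total mass $O(n^{-2})$. Integrating (5.1) against $\zeta$, and summing it over $y=k/n$ against $z_k$, we obtain
$$\max\big(|T_nu-\tilde g|,\ |T_nv-u|\big)\le e_n(f)+O_g(n^{-2})$$
on compact subsets of $(\alpha,\beta)$. Shifting the index in $v$ and using the evenness of $\bar\phi$ gives
$$\|v-u\|_\infty\le\|g\|_\infty\Big\|\sum_l\bar\phi(l)\zeta(\cdot+l/n)-\zeta\Big\|_{L^1}=O_g(n^{-2}).$$
Hence $|\tilde g-u|\le2e_n(f)+O_g(n^{-2})$ on compact sets. Since
$$T_n\tilde g-\tilde g=T_n(\tilde g-u)+(T_nu-\tilde g),$$
the function $\tilde g$ satisfies (2.1) with $e_n=3e_n(f)$.

By choosing the coordinate $t$ and concentrating $\zeta$, we can make the Lipschitz constant of $\tilde g$ on $(\alpha,\beta)$ exceed any number smaller than $\operatorname{Lip}f$. Lemma 5 then applies, and the proofs of the lower estimates are unchanged. ∎

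## 6 Examples

The hyperbolic tangent sigmoidal function $\sigma_h(x)=\frac12(1+\tanh x)$ and the logistic function $\sigma_l(x)=(1+e^{-x})^{-1}$ satisfy (1)–(3). The Fourier transforms of their derivatives are $(\pi\xi/2)/\sinh(\pi\xi/2)$ and $\pi\xi/\sinh\pi\xi$. Both are positive, so Poisson summation shows that the maximum in (4) is attained at $u=0$:
$$A_h=1+2\sum_{k\ge1}\frac{\pi^2k}{\sinh\pi^2k}\approx1.002042,\qquad A_l=1+2\sum_{k\ge1}\frac{2\pi^2k}{\sinh2\pi^2k}>1 .$$
All our results apply to both functions.

For either of them, consider $n_j=\lceil e^{\mu j^2}\rceil$ for large $j$, with $\mu>0$. Corollary 2 gives three cases.

- If $\mu<\frac12\log A$, the order $O(1/n_j)$ forces $f$ to be log-Lipschitz, and the order $o(1/n_j)$ forces it to be constant.
- If $\mu=\frac12\log A$, the first implication fails and the second holds.
- If $\mu>\frac12\log A$, both fail.

The sigmoidal functions obtained by integrating B-splines of order at least $3$ satisfy (1)–(3), but they have $A=1$. Whenever $A=1$, the map $h_n$ is the identity. Lemma 1(ii) and (3.1), which do not use (4), then give $e_n(f)=O(n^{-2})$ for every $C^2$ function that is constant near each endpoint. So (4) is necessary for Theorem 5.

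**Conclusion.** For sigmoidal functions satisfying (1)–(4), we found sharp bounds for the number of indices at which a non-constant continuous function can be approximated faster than $1/n$. We also characterized the lacunary sequences along which this can happen, and found the best order along each of them. The results cover the operators on an interval, the quasi-interpolation operators and the multivariate operators.
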